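# Coverability in Monotone Affine Integer Vector Addition Systems with States

Claude

*Autonomous unpublished manuscript*

**Abstract.** An affine $\mathbb Z$-VASS is a finite automaton whose transitions apply integer affine maps to integer counters. We call it monotone if its matrices are non-negative and its guards are conjunctions of lower bounds on non-negative combinations of the counters. Over the natural numbers, coverability for such systems is decidable in every dimension by well-quasi-ordering. Over the integers this argument fails, and reachability is undecidable with two counters. We show that coverability is nevertheless decidable for all monotone affine $\mathbb Z$-VASS with two counters. With three counters it is undecidable, even without guards and when counters can only be doubled or changed by constants. It follows that coverability for unguarded systems with diagonal integer matrices is decidable exactly up to dimension two, which settles both cases left open by Haase and Halfon in 2014. The decision procedure rests on a structure theorem: for monotone systems with two counters, non-coverability always has an inductive proof built from lines, parabolas and congruences.

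## 1 Introduction

Vector addition systems with states (VASS) are finite automata equipped with counters over the natural numbers. Applications often need to reset, transfer, copy or double counters. All these operations are maps $v\mapsto Av+b$ with a non-negative integer matrix $A$. They make reachability undecidable, but they preserve monotonicity: a larger configuration can imitate every step of a smaller one. Coverability asks whether some configuration above a given one is reachable. Since $\mathbb N^d$ is well-quasi-ordered, it remains decidable in every dimension [9].

A standard way to simplify such systems is to let the counters range over the integers. Haase and Halfon [10] showed that this makes reachability and coverability NP-complete in the presence of resets. For general affine maps, however, the relaxation removes the reason for decidability. Already $\mathbb Z^2$ has infinite descending chains and the infinite antichain $\{(n,-n)\}$. Storing each counter together with its negation turns reachability into coverability [10]. By an argument of Reichert, reachability is undecidable for diagonal matrices in dimension two, so coverability is undecidable in dimension four.

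The appendix of [10] leaves dimensions two and three open, and to our knowledge they have remained so. Behind this problem lies a more basic question: how much decidability does monotonicity give when there is no well-quasi-order?

**Our contribution.** We determine the exact threshold in the dimension.

- In dimension two, coverability is decidable for *arbitrary* non-negative integer matrices, even with upward-closed linear guards (Theorem 5). The matrices need not commute or generate a finite monoid, and the control graph is unrestricted.
- In dimension three, coverability is undecidable for diagonal matrices with entries 1 and 2, without guards (Theorem 14).

Two classifications follow (Corollary 15). For unguarded systems with diagonal matrices of arbitrary sign, coverability is decidable if, and only if, the dimension is at most two. For non-negative matrices acting on $m$ natural and $k$ integer counters, it is decidable if, and only if, $k=0$ or $m+k\le2$.

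Most of the work goes into decidability. The configurations from which a target can be covered need not form a semilinear set. We show that near infinity their boundary stays within bounded distance of a line or a parabola. Along rational lines and parabolas the system behaves like a machine with one register, and along irrational lines a small over-approximation is inductive. The proof gives an algorithm but no complexity bound.

**Related Work.** Later work on affine $\mathbb Z$-VASS mostly lets the dimension vary, in which case coverability and reachability are equivalent. Both are decidable when the matrices generate a finite monoid [4]; see [1, 7] for bounds on such monoids. Blondin and Raskin [5] classify the classes of matrices that are closed under adding and renaming counters. In dimension one, reachability is PSPACE-complete [8, 12]. The framework of well behaved transition systems [3] dispenses with well-foundedness, but it forbids infinite antichains and so does not apply to $\mathbb Z^2$.

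Bizière *et al.* [2] study VASS with both kinds of counters. They note that one integer counter can hold the negated sum of the others. With resets in place of zero tests, this already gives undecidability for $m\ge2$ and $k\ge1$. The new cases of our classification are therefore $(m,k)=(0,2),(1,1),(0,3),(1,2)$.

Deciding a problem by enumerating runs and inductive invariants follows Leroux [14]. Invariants with congruences for affine programs are studied in [13]. The pumping step in Lemma 11 adapts an idea used for one register in [8]. Boker and Hefetz [6] encode counter machines in discounted sums so that the first error decides a comparison. Our reduction uses this principle too, with only two comparisons that share one side. For ordinary VASS, a threshold between dimensions two and three is known for semilinearity [11].

## 2 Preliminaries

**General Notation.** Vectors and matrices are compared entrywise, and $I$ is the identity matrix. For $v=(x,y)\in\mathbb R^2$ and $\sigma\in\mathbb R$ we put
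$$s(v)=x-y,\qquad h_\sigma(v)=y+\sigma s(v)=\sigma x+(1-\sigma)y .$$
The pair $(s,h_\sigma)$ is a coordinate system of determinant one. Adding $\mathbf 1=(1,1)$ preserves $s$ and increases $h_\sigma$ by one. Elements of $\mathbb Z^2$ are *lattice points*. A statement holds for *far* points if, for some $R$, it holds for all points with $s\ge R$.

**Affine Integer Vector Addition Systems.**

**Definition 1.** An *affine $\mathbb Z$-VASS of dimension $d$* consists of a finite set $Q$ of states and a finite set of transitions $t\colon q\to q'$. Each transition carries

- a map $f_t(v)=Av+b$ with $A\in\mathbb Z^{d\times d}$ and $b\in\mathbb Z^d$, and
- a *guard*, which is a finite, possibly empty conjunction of constraints $a\cdot v\ge r$ with $a\in\mathbb N^d\setminus\{0\}$ and $r\in\mathbb Z$.

There is a step $q(v)\to q'(f_t(v))$ whenever $v\in\mathbb Z^d$ satisfies the guard. The system is *monotone* if all its matrices are non-negative. It is *diagonal* if all its matrices are diagonal and all its guards are empty.

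Diagonal systems are the machines called $\mathbb Z$-RM$(\mathfrak D_d)$ in [10]. In a monotone system, guards can express that a counter is non-negative after each step. Natural counters are thus a special case.

> **Coverability**
> **INPUT:** An affine $\mathbb Z$-VASS and configurations $q_0(v_0)$ and $q_1(v_1)$.
> **QUESTION:** Is there $w\ge v_1$ with $q_0(v_0)\to^* q_1(w)$?

**Lemma 2.** *Coverability for diagonal systems reduces to coverability for monotone diagonal systems of the same dimension.*

*Proof.* Use states $(q,S)$, where $S$ is a diagonal matrix with entries $\pm1$, and store $Sv$ in place of $v$. A transition $q\to q'$ with map $Av+b$ yields a transition $(q,S)\to(q',S')$ with map $S'ASv+S'b$ whenever $S'AS\ge0$. A fresh initial state has a constant transition to each $(q_0,S)(Sv_0)$, and the target is $(q_1,I)(v_1)$. Every new run projects to an old one. Every old run lifts to a run ending with $S=I$, by choosing the signs backwards. ∎

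**Known Results and Limits.** Reachability in dimension one is PSPACE-hard [12]. Hence so is coverability for monotone diagonal systems of dimension two, by the negation trick and Lemma 2.

Two small extensions of monotone systems are undecidable in dimension two. The first is to allow a sign change. Two counters with doubling can build the two sides of an instance of Post's correspondence problem [10]. The map $(x,y)\mapsto(x-y,y-x)$ then turns equality into coverability of $0$, and it is a product of sign changes and a non-negative matrix.

The second is to allow rounded division, although this is a monotone operation. Encode $n$ as $(n,-n)$. The map $(x,y)\mapsto(\lfloor x/k\rfloor,\lfloor y/k\rfloor)$ makes $x+y$ negative forever unless $k$ divides $n$. This simulates Minsky's machines with multiplication and division [15].

**Tame Sets.** Semilinear sets do not suffice to describe coverability. With the single loop $(x,y)\mapsto(x-1,x+y)$, the origin is coverable exactly if $x\ge0$ and $y\ge-x(x+1)/2$. With the single loop $(x,y)\mapsto(2x+y,x+y)$, the point $\mathbf 1$ is coverable exactly if $\frac{1+\sqrt5}2x+y>0$.

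**Definition 3.** A subset of $\mathbb Z^2$ is *tame* if it is defined by a Boolean combination of linear congruences and inequalities $\psi(v)>0$. Here $\psi$ is either an affine function with real algebraic coefficients, or $\psi=\ell_1-P(\ell_2)$ for rational linear forms $\ell_1,\ell_2$ and a rational polynomial $P$ of degree two.

Tame sets are effectively closed under Boolean operations and under preimages by integer affine maps. The following lemma is proved in Appendix A.

**Lemma 4.** *Emptiness of tame sets is semi-decidable.*

## 3 Coverability in Dimension Two is Decidable

A *certificate* for an instance of coverability is a family $(W_q)_{q\in Q}$ of tame sets such that

- $v_0\notin W_{q_0}$ and $W_{q_1}$ contains all $w\ge v_1$, and
- the family is *closed under predecessors*: $q(v)\to q'(w)$ and $w\in W_{q'}$ imply $v\in W_q$.

**Theorem 5.** *For monotone affine $\mathbb Z$-VASS of dimension two, every negative instance of coverability has a certificate. In particular, coverability is decidable for these systems.*

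The second statement follows from the first. A certificate excludes a covering run, and by Lemma 4 we can search for certificates and covering runs in parallel. We therefore only have to prove that a certificate exists, and none of the choices below needs to be effective.

We approximate the set of successful configurations from inside, near infinity, by regions bounded by lines or parabolas. We first show that these regions can be chosen so that no transition improves them. We then describe the successful configurations that they miss.

**Normalization.** Let $S$ exchange the two counters. Replace each state $q$ by two copies $(q,i)$, $i\in\{0,1\}$, that store $S^iv$. Switch copies on the transitions with negative determinant. All determinants are now non-negative. Add a state $q_f$, entered from both copies of $q_1$ by a transition with the zero map whose guard tests the target.

It suffices to find tame sets for the new system that are closed under predecessors, omit the initial configuration, and satisfy $W_{q_f}=\mathbb Z^2$. The sets $W_{(q,0)}\cap SW_{(q,1)}$ then form a certificate. From now on we work with the new system and put
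$$U_q=\{v\in\mathbb Z^2: q(v)\text{ can reach the state }q_f\}.$$
These sets are upward closed. Let $Q_0$ be the set of states with $\emptyset\ne U_q\ne\mathbb Z^2$. Fix $K\in\mathbb N$ with $K\mathbf 1\in U_q$ and $-K\mathbf 1\notin U_q$ for all $q\in Q_0$.

An integer affine map $f(v)=Av+b$ is *regular* if $A\ge0$ and $\det A>0$. The diagonal entries of $A$ are then positive. So $A\ge I$, and
$$f(v+k\mathbf 1)\ge f(v)+k\mathbf 1\qquad\text{for all } k\ge0. \tag{1}$$
A transition is *regular* if its map is regular and both its states are in $Q_0$.

For $q\in Q_0$, let $T_q\subseteq U_q$ be the set of points from which a non-regular transition $q\to q'$ leads into $U_{q'}$. *The set $T_q$ is a finite union of sets defined by guards.* For transitions with $q'\notin Q_0$ this is clear. A singular matrix acts as $v\mapsto(a\cdot v)u$ with $a,u\in\mathbb N^2$. The preimage of any upward-closed set under such a transition is therefore empty, everything, or of the form $a\cdot v\ge r$.

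**Regions.** Call a subset of $\mathbb R^2$ *proper* if it is upward closed, non-empty and different from $\mathbb R^2$. When convenient, we identify $U_q$ with its upward closure in $\mathbb R^2$. Write $X\sqsubseteq Y$ if all far points of $X$ lie in $Y$. Write $\equiv$ for the associated equivalence and $\sqsubset$ for the strict order.

**Lemma 6.** *Let $f$ be regular and let $X,Y$ be proper. For every $R\ge0$, all far $v$ with $f(v)\in X\setminus Y$ satisfy $s(f(v))\ge R$. In particular, $X\sqsubseteq Y$ implies $f^{-1}X\sqsubseteq f^{-1}Y$.*

*Proof.* On $X\setminus Y$, the function $\min(x,y)$ is bounded above and $\max(x,y)$ is bounded below. So the points of $X\setminus Y$ with $s<R$ lie in a translate of the quadrant $\{x\le0\le y\}$. The matrix $A^{-1}$ maps this quadrant into itself. Hence the preimages of these points also lie in a translate of it, on which $s$ is bounded above. ∎

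**Definition 7.** A *region of slope $\sigma$* is an open proper set that is equivalent to one of the following:

- a *half-plane* $\{h_\sigma>\theta\}$, with $\sigma\in[0,1]$ and $\theta$ real algebraic;
- an *upper parabola* $\{h_\sigma>0\text{ and }s<P(h_\sigma)\}$, with $\sigma\in(0,1]$ rational;
- a *lower parabola* $\{h_\sigma\ge0\text{ or }s>P(h_\sigma)\}$, with $\sigma\in[0,1)$ rational.

Here $P$ is a rational polynomial of degree two with positive leading coefficient $p$.

On far points, each listed set has the form $\{y>\beta(s)\}$ for a semialgebraic function $\beta$ with derivative in $[-1,0]$. So each is equivalent to a region, and we use the three names for these regions as well. We have
$$\beta(s)=-\sigma s-\kappa\sqrt s+O(1),$$
where $\kappa$ is $0$, $-p^{-1/2}$ or $p^{-1/2}$, respectively. Call $(\sigma,\kappa)$ the *type* of the region, and order types lexicographically. Regions are totally preordered by $\sqsubseteq$, and slope and type are monotone. If two regions have different types, the difference of their functions $\beta$ tends to $\pm\infty$.

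Let $f$ be regular and let $E$ have slope $\sigma'$. There is a unique $\sigma\in[0,1]$ such that
$$h_{\sigma'}\circ f=\lambda h_\sigma+e,\qquad s\circ f=\mu s+\nu h_\sigma+c \tag{2}$$
for suitable constants. Here $\lambda=h_{\sigma'}(A\mathbf 1)\ge1$ and $\lambda\mu=\det A>0$. The map $\sigma'\mapsto\sigma$ is continuous and strictly increasing, and $\sigma$ is rational exactly if $\sigma'$ is. The set $f^{-1}E$ is a region of slope $\sigma$ and of the same kind as $E$. For parabolas, $P$ is replaced by
$$P^\sharp(h)=\bigl(P(\lambda h+e)-\nu h-c\bigr)/\mu. \tag{3}$$
In particular, for fixed $f$ the type of $f^{-1}E$ depends only on the type of $E$.

For a regular transition $t$, let $G_t\subseteq\mathbb R^2$ be defined by $x>-K$ together with $a\cdot v>r-1$ for each constraint $a\cdot v\ge r$ of the guard. Put $\operatorname{Pre}_t(E)=G_t\cap f_t^{-1}E$. Composing these operators along a non-empty path $\pi$ of regular transitions gives
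$$\operatorname{Pre}_\pi(E)=G_\pi\cap f_\pi^{-1}E .$$
Here $f_\pi$ is regular, and $G_\pi$ is a convex region equivalent to a half-plane of rational slope. The intersection is equivalent to the smaller of the two regions.

We say that $U_q$ *absorbs* a set if it contains all its far lattice points. A region $E$ is *inner at $q$* if $U_q$ absorbs every region $E'\sqsubset E$. If $E$ has rational slope, this just means that $U_q$ absorbs $E$, because shrinking $E$ slightly in its constant term loses no far lattice points. For a half-plane, it means that $U_q$ absorbs all smaller parallel half-planes. Lemma 6 therefore shows: if $\pi$ leads from $q$ to $q'$ and $E$ is inner at $q'$, then $\operatorname{Pre}_\pi(E)$ is inner at $q$.

**A Stable Family of Regions.** A cycle can improve a sufficiently large inner region in only two ways. The proof of this is a case analysis on eigenvalues, given in Appendix B.

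**Lemma 8.** *Let $\pi$ be a cycle of regular transitions at $q$, and let $f=f_\pi$. There is a region $B_\pi$, inner at $q$, with the following property. Suppose that $E\sqsupseteq B_\pi$ is inner at $q$ and $E\sqsubset\operatorname{Pre}_\pi(E)$. Then $f^{-1}E$ has the same slope as $E$, and one of the following holds.*

*(a) $E$ is an upper parabola, and some half-plane of the same slope is inner at $q$.*

*(b) $f^{-1}E$ has the same type as $E$. Up to equivalence, exactly one region $E^*$ of this type satisfies $f^{-1}E^*\equiv E^*$. It is inner at $q$, and $E\sqsubset E^*$.*

**Lemma 9.** *There are regions $E_q$, inner at $q\in Q_0$, such that $T_q\sqsubseteq E_q$ and $\operatorname{Pre}_t(E_{q'})\sqsubseteq E_q$ for every regular transition $t\colon q\to q'$.*

*Proof.* Let $n=|Q_0|$, and call a cycle of regular transitions *short* if its length is at most $n$. Let $\iota(E)$ denote the slope, the type, or the equivalence class of $E$. A family is *$\iota$-stable* if $\iota(\operatorname{Pre}_t(E_{q'}))\le\iota(E_q)$ for all regular $t\colon q\to q'$.

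We use the Bellman–Ford argument. Given inner regions $E_q^0$, let $E_q^{k+1}$ be the largest of $E_q^k$ and the regions $\operatorname{Pre}_t(E_{q'}^k)$. These are inner. We claim that $(E^n_q)$ is $\iota$-stable unless some short cycle $\pi$ at some state $q$ satisfies
$$\iota(\operatorname{Pre}_\pi(E_q^i))>\iota(E_q^i)\quad\text{for some } i. \tag{4}$$
If the family is not stable, then $\iota$ increases at some state in round $n$. An increase in round $k\ge2$ comes through a transition to a state at which $\iota$ increased in round $k-1$. Tracing back to round $0$ gives a path through $n+1$ states. Two of them coincide, and the cycle between them satisfies (4).

We apply the claim three times.

*Slopes.* The half-plane $\{y>K\}$ is inner. If $T_q$ is non-empty, its far points are the far lattice points of a half-plane, which is inner too. Start above these regions and above $B_\pi$ for every short cycle $\pi$ at $q$. By Lemma 8, (4) cannot hold for slopes. We obtain a slope-stable family.

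*Types.* Whenever some half-plane with the slope of $E_q$ is inner at $q$, enlarge $E_q$ to lie above one. Neither this nor the subsequent rounds change any slope. Case (a) of Lemma 8 can no longer occur, since an upper parabola is smaller than all half-planes of its slope. In case (b) the type does not increase. We obtain a type-stable family.

*Regions.* For each short cycle at $q$ that has a unique invariant region with the type of $E_q$, enlarge $E_q$ to lie above this region if it is inner. No type changes from now on. Both cases of Lemma 8 are excluded, so we obtain the required family. ∎

**The Remaining Configurations.** Fix such a family and put
$$D_q=\{v\in\mathbb Z^2: v\in U_q\setminus E_q,\ s(v)\ge0\}.$$
On $D_q$ we have $x>-K$, and $y$ is bounded above. So for every $R$, only finitely many points of $D_q$ satisfy $s<R$. The *depth* of $v\in D_q$ is $\sup\{k\ge0: v+k\mathbf 1\notin E_q\}$. For each $v\in D_q$, choose the first transition of a shortest run from $q(v)$ to $q_f$.

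**Lemma 10.** *Let $R$ be sufficiently large. Let $v\in D_q$ with $s(v)\ge R$, and let $t\colon q\to q'$ be the chosen transition. Then*

*(a) $t$ is regular, $f_t^{-1}E_{q'}\sqsubseteq E_q$, and $f_t(v)\in D_{q'}$;*

*(b) the depth of $f_t(v)$ is at least that of $v$;*

*(c) $f_t^{-1}E_{q'}$ and $E_q$ have the same type.*

*Moreover, the depth is bounded on every $D_q$.*

*Proof.* As $v$ is far and outside $E_q$, it is not in $T_q$. So $t$ is regular, and $v\in G_t\setminus E_q$. For large $R$ this excludes $G_t\sqsubseteq E_q$. Lemma 9 now gives $f_t^{-1}E_{q'}\sqsubseteq E_q$. Thus $f_t(v)\in U_{q'}\setminus E_{q'}$, and $s(f_t(v))\ge0$ by Lemma 6. This proves (a).

If $k\ge0$ and $v+k\mathbf 1\notin E_q$, then $f_t(v+k\mathbf 1)\notin E_{q'}$. By (1), also $f_t(v)+k\mathbf 1\notin E_{q'}$. This proves (b).

Start in $D_q$ and follow the chosen transitions until $s<R$ holds for the first time. We call this run a *descent*. By (a) it stays in the sets $D_{q'}$, and it is finite because the distance to $q_f$ decreases. Descents end in a fixed finite set of configurations. So by (b) the depth is bounded by some $C$.

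Enlarge $R$ so that every transition chosen at a point with $s\ge R$ is chosen at infinitely many points. At each of these points we have $v\notin E_q$, while $v+(C+1)\mathbf 1\in f_t^{-1}E_{q'}$ by (1). Together with (a), this shows that the two boundaries are within $C+1$ of each other at arbitrarily large $s$. This proves (c). ∎

By (c), the regions met along a descent are all of the same kind, and their slopes are all rational or all irrational.

**Lemma 11.** *If $E_q$ has rational slope, then $D_q$ is tame.*

*Proof.* For each state $q$ with a rational slope $\sigma$, write $h=h_\sigma$. Let $w_q$ be the primitive integer vector with $h(w_q)=0$ and $s(w_q)>0$. For a transition $t\colon q\to q'$ of a descent, with matrix $A$, we have $Aw_q=mw_{q'}$ for a positive integer $m$.

*Step 1: $D_q$ lies on finitely many curves.* If $E_q$ is a half-plane, put $\varphi_q=h$. This function is bounded on $D_q$ because the depth is.

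If $E_q$ is a parabola with polynomial $P_q$, put
$$\varphi_q=\pm\bigl(s-P_q(h)\bigr)/s(w_q),$$
with $+$ for upper and $-$ for lower parabolas. Since the depth is bounded, $h\to\pm\infty$ on $D_q$ as $s\to\infty$, and $\varphi_q\ge0$ on far points of $D_q$. Now use (2), (3) and $\mu s(w_q)=ms(w_{q'})$. For a step of a descent from a far point $v$ we get
$$\varphi_{q'}(f_t(v))=\pm m\,\frac{s(v)-P_{q'}^\sharp(h(v))}{s(w_q)}\ \ge\ m\varphi_q(v)\ \ge\ \varphi_q(v).$$
The first inequality expresses $f_t^{-1}E_{q'}\sqsubseteq E_q$. After enlarging $R$, the value of $\varphi$ thus never decreases along a descent. So $\varphi_q$ is bounded on $D_q$.

In both cases $\varphi_q$ has rational coefficients, so it takes finitely many values on $D_q$. We call a state together with one of these level curves a *track*.

*Step 2: one register.* Parametrize each track as $\gamma(z)$ by the value of an integer linear form $z$. For half-planes, take a form with $z(w_q)=1$. For parabolas, take the primitive integer form that is a positive multiple of $\pm h$. Then $\gamma$ is a polynomial map with rational coefficients, and $z\to+\infty$ on $D_q$ as $s\to\infty$.

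Enlarge $R$ so that every triple (track, transition, next track) that occurs in a descent occurs at infinitely many points. Then $f_t$ maps the whole first curve into the second, and
$$f_t(\gamma(z))=\gamma'(az+a')\qquad\text{with integers } a\ge1 \text{ and } a'. \tag{5}$$
For half-planes, $a=m$. For parabolas, (5) follows from (2) and the primitivity of $z$. The guard of $t$ consists of polynomial inequalities in $z$ that hold for arbitrarily large $z$, and hence for all large $z$. Enlarging $R$ once more, we may assume that every step of a descent remains enabled when $z$ is increased.

*Step 3: periodicity.* Let $N$ be the number of tracks, and let $M\ge1$ bound all $|a'|$. Choose an integer $B>3M(N+1)$ such that $z\le2B/3$ at the end of every descent. Let $p$ be a positive multiple of $B!$ and of all denominators occurring in the maps $\gamma$.

Consider a descent that starts at $\gamma(z_0)$ with $z_0\ge B$. Look at its part from the last time that $z\ge B$ to the next time that $z\le2B/3$. Every step in this part has $a=1$, since otherwise it would lead to $z>4B/3-M\ge B$. So $z$ drops by at most $M$ per step, and it attains more than $N$ successive new minima below $B$. Two of them lie on the same track. The path between them is a cycle that acts as $z\mapsto z-\delta$ with $1\le\delta\le B$.

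Now start from the lattice point $\gamma(z_0+p)$ and take the same transitions. By (5), we arrive at this cycle with $z$ increased by a positive multiple of $p$, and hence of $\delta$. Extra iterations of the cycle remove the excess, and we rejoin the original run. So $\gamma(z_0+p)\in U_q$.

For large $z_0$, this point is also outside $E_q$. The set $\{z:\gamma(z)\in D_q\}$ is thus bounded below and eventually closed under adding $p$. It is therefore ultimately periodic, and $D_q$ is tame. ∎

**Lemma 12.** *If $E_q$ has irrational slope, then for every $\varepsilon>0$ only finitely many points of $D_q$ have depth greater than $\varepsilon$.*

*Proof.* Take a descent from such a point. Consider a cycle of length at most $|Q_0|$ in it, between far points at a state $r$. Let $f(v)=Av+b$ be its map and let $E_r\equiv\{h>\theta\}$. The depth of a far point is $\theta-h$. By Lemma 10(a) and (c),
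$$(\theta-h)\circ f=\lambda(\theta-h)+e'\qquad\text{with }\lambda\ge1\text{ and } e'\ge0 .$$
If $\lambda>1$, the cycle increases the depth by at least $(\lambda-1)\varepsilon$.

If $\lambda=1$, then $h(A\mathbf 1)=h(\mathbf 1)$. Both coefficients of $h$ are positive and $A\ge I$, so $A=I$. A descent repeats no configuration, so $b\ne0$. The slope is irrational, so $e'=-h(b)\ne0$.

There are finitely many such cycles, so each increases the depth by at least a fixed positive amount. The depth is bounded, and hence so is the length of the descent. Descents end in a finite set and regular maps are injective, which proves the lemma. ∎

*Proof of Theorem 5.* Let $\varepsilon>0$ be rational. If $E_q\equiv\{h_\sigma>\theta\}$ with $\sigma$ irrational, put
$$J_q=\{v\in\mathbb Z^2: s(v)\ge R,\ |h_\sigma(v)-\theta|\le\varepsilon\}.$$
For all other states put $J_q=\emptyset$. Each line $h_\sigma=\theta$ contains at most one lattice point, and we fix $R$ beyond these points. By choosing $\varepsilon$ small, we can then make $s$ as large as we wish on all of $J_q$.

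Exchanging $x$ and $y$ preserves all our hypotheses. So the whole construction also applies in the direction $s\to-\infty$, where it gives sets $J_q'$. Put
$$W_q=U_q\cup J_q\cup J_q' .$$
Then $W_{q_f}=\mathbb Z^2$. In a negative instance, the initial configuration is omitted for small $\varepsilon$.

*The sets $W_q$ are tame.* This is trivial for $q\notin Q_0$. If $E_q$ has rational slope, the far points of $W_q$ are the far lattice points of $E_q\cup D_q$, and Lemma 11 applies. If the slope is irrational, they are the far lattice points of $\{h_\sigma\ge\theta-\varepsilon\}$, by Lemma 12 and because $E_q$ is inner. The other direction is symmetric. Any part of $W_q$ with $|s|$ bounded consists of finitely many points and lattice half-lines in direction $\mathbf 1$.

*The family is closed under predecessors for small $\varepsilon$.* The family $(U_q)$ is. By symmetry it remains to consider a step $q(v)\to q'(w)$ by a transition $t$, where $w\in J_{q'}$ and $E_{q'}\equiv\{h_\sigma>\theta\}$.

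The image of a singular map lies on a line with a non-negative direction vector. Such a line meets $\{|h_\sigma-\theta|\le1\}$ in a bounded set. So $f_t$ is not singular, and then $U_q\ne\emptyset$ by (1). If $U_q=\mathbb Z^2$ we are done, so let $t$ be regular.

By (2), we have $h_\sigma\circ f_t-\theta=\lambda(h_\rho-\theta')$ for some $\theta'$, some $\lambda\ge1$ and an irrational $\rho\in(0,1)$. Hence $|h_\rho(v)-\theta'|\le\varepsilon$, and $s(v)$ is large by the second equation in (2). In particular $x(v)>-K$, so $v\in G_t$. The slope of $G_t$ is therefore at least $\rho$. Being rational, it exceeds $\rho$. Thus
$$\{h_\rho>\theta'\}\equiv\operatorname{Pre}_t(E_{q'})\sqsubseteq E_q .$$
If this is an equivalence, then $v\in J_q$. Otherwise $\{h_\rho>\theta'-\eta\}\sqsubset E_q$ for some $\eta>0$ independent of $\varepsilon$. This half-plane is absorbed by $U_q$, so $v\in U_q$ for small $\varepsilon$. ∎

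**Remark 13.** If all matrices are diagonal, the proofs of Lemmas 8 and 9 can be carried out with half-planes of rational slope alone. Indeed, a non-scalar diagonal matrix fixes only the slopes $0$ and $1$, and $I$ is the only unipotent diagonal matrix. All tracks in Lemma 11 are then lines. Together with the construction in Lemma 2, this shows that in a diagonal system of dimension two, the configurations from which a given target is coverable form a semilinear set.

## 4 Coverability in Dimension Three is Undecidable

**Theorem 14.** *Coverability is undecidable for diagonal affine $\mathbb Z$-VASS of dimension three that use only the matrices $I$, $\operatorname{diag}(2,1,1)$, $\operatorname{diag}(1,2,1)$ and $\operatorname{diag}(1,1,2)$. This remains true if one or both of the last two counters must stay non-negative.*

The known reduction checks an equality $X=Y$ by storing $X,-X,Y,-Y$. We use three counters to check $X\le Y$ and $X\le Z$. The number $X$ encodes a guessed computation, while $Y$ and $Z$ encode what this guess predicts one step forwards and one step backwards. The first error in the guess affects the two comparisons in opposite ways.

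*Proof.* We reduce from two-counter machines. An instruction changes the state, may test counters for zero, and then adds a vector $\delta\in\{-1,0,1\}^2$. The counters must stay non-negative. It is undecidable whether such a machine has a run from $p_0(0,0)$ to $p_f(0,0)$, where $p_0\ne p_f$ [15].

Encode $(i,j)\in\mathbb N^2$ by the word $[i,j]=1^i01^j0$. This code is prefix-free and preserves the lexicographic order $<_{\rm lex}$.

The system guesses a path of $N$ instructions from $p_0$ to $p_f$, with vectors $\delta_1,\dots,\delta_N$. It also guesses $u_0,\dots,u_N\in\mathbb N^2$ such that

- $u_0=u_N=0$;
- $u_{i-1}$ passes the zero tests of the $i$-th instruction;
- $u_{i-1}+\delta_i\ge0$ and $u_i-\delta_i\ge0$.

Meanwhile it builds the numbers with the binary expansions
$$\begin{aligned}
X&=1\,[u_0]\,[u_1]\cdots[u_N],\\
Y&=1\,[u_0]\,[u_0+\delta_1]\cdots[u_{N-1}+\delta_N],\\
Z&=1\,[u_1-\delta_1]\cdots[u_N-\delta_N]\,[u_N].
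\end{aligned}$$
Its counters hold $(-X,Y,Z)$, starting from $(-1,1,1)$. Appending a bit to one of the numbers doubles one counter and adds a constant.

A finite control suffices. The first block of $Y$ and the last block of $Z$ are constant. In round $i=0,\dots,N$, the control remembers the adjacent instructions. It appends $[u_i]$ to $X$, appends $[u_i+\delta_{i+1}]$ to $Y$ if $i<N$, and appends $[u_i-\delta_i]$ to $Z$ if $i>0$. The two components of $u_i$ are handled in turn. For each, the control guesses whether it is zero, which is all it needs to check the listed conditions. For the value zero, it appends fixed words. For a value $n\ge1$, a loop appends $1^{n-1}$ to all three numbers, and fixed words follow.

Finally, the system enters a state with a loop that adds $(1,-1,-1)$. It can cover $0$ in this state if, and only if, $X\le Y$ and $X\le Z$. In a covering run the last two counters are never negative.

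If $u_i=u_{i-1}+\delta_i$ for all $i$, then $X=Y=Z$. So a run of the machine gives a covering run.

Conversely, suppose that $X\le Y$ and $X\le Z$. Let $\Delta$ be the sum of all entries of $\delta_1,\dots,\delta_N$. Since $u_0=u_N$, the expansion of $Y$ is longer than that of $X$ by $\Delta$, and that of $Z$ is longer by $-\Delta$. Hence $\Delta=0$, and the three numbers compare lexicographically.

Assume that $u_i\ne u_{i-1}+\delta_i$ for some $i$, and take the least such $i$. Number the blocks from $0$. Then $X$ and $Y$ first differ in block $i$, so
$$u_i<_{\rm lex}u_{i-1}+\delta_i .$$
Also, $X$ and $Z$ first differ in block $i-1$, so
$$u_{i-1}<_{\rm lex}u_i-\delta_i .$$
The lexicographic order on $\mathbb Z^2$ is invariant under translation, so these inequalities contradict each other. The guess is therefore a run of the machine. ∎

**Corollary 15.** *(a) Coverability for diagonal affine $\mathbb Z$-VASS of dimension $d$ is decidable if, and only if, $d\le2$.*

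*(b) Coverability for affine VASS with non-negative integer matrices, $m$ natural counters and $k$ integer counters is decidable if, and only if, $k=0$ or $m+k\le2$.*

*Proof.* Unused counters can always be added. Part (a) follows from Lemma 2 and Theorems 5 and 14. In part (b), the case $k=0$ is decidable by [9], and the case $m+k\le2$ by Theorem 5. In all other cases Theorem 14 applies, with an integer counter holding $-X$. ∎

## 5 Concluding Remarks

For monotone affine systems over the integers, reachability becomes undecidable with two counters and coverability with three. In dimension two, a geometric argument replaces the well-quasi-order. The relevant boundaries at infinity are linearly ordered, and regular maps never shrink the distance to such a boundary.

The complexity in dimension two remains open, even for diagonal matrices. The problem is PSPACE-hard. Our proof gives no upper bound, because the constant $K$, the sets $T_q$ and the regions $B_\pi$ are chosen non-effectively.

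## A Missing Proofs from Section 2

### A.1 Proof of Lemma 4

Treating residue classes separately and substituting removes the congruences. So we must certify that $X\cap\mathbb Z^2=\emptyset$, where $X\subseteq\mathbb R^2$ is a Boolean combination of inequalities as in Definition 3. If $\ell_1,\ell_2$ are linearly dependent, then $\ell_1-P(\ell_2)>0$ is a Boolean combination of affine inequalities. We may thus assume that all boundaries are lines or genuine parabolas.

Call a set *thin* if it is a box with integer corners, a line with algebraic coefficients, or a strip $\{|\psi|\le C\}$, where $C\in\mathbb N$ and $\psi$ is a rational polynomial defining a line or a parabola.

We can decide whether $X$ has a lattice point in a given thin set. For a box this is clear. A line with algebraic coefficients is either rational or contains at most one rational point, which linear algebra finds. On the lattice points of a strip, $\psi$ takes values in a computable finite set. Each level curve is polynomially parametrized by an integer linear form, and its lattice points correspond to certain residue classes of the parameter. What remains is a system of polynomial inequalities in one integer variable.

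We claim that if $X$ has no lattice point, then finitely many thin sets cover $X$. Outside a large disc, the boundary curves split into pairwise disjoint branches with asymptotically radial tangents. There, $X$ is a union of branches and of open sectors between consecutive branches. Every branch lies in a thin set.

A sector without lattice points contains no unit disc, so it has bounded width. There are then two possibilities.

- It lies between parallel half-lines. Their direction is rational, because an open half-strip of irrational direction contains lattice points.
- It lies between branches $\ell_1=P_1(\ell_2)$ and $\ell_1=P_2(\ell_2)$ of parabolas with parallel axes. Then $P_1-P_2$ is constant. Otherwise the sector would contain arbitrarily long segments of lattice lines $\ell_2=\text{const}$.

In both cases the sector lies in a thin strip, which proves the claim.

The procedure enumerates finite families of thin sets. For each family, it checks whether the family covers $X$, using the decidability of the first-order theory of the reals [16]. It then checks that $X$ has no lattice point in any member. ∎

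## B Missing Proofs from Section 3

### B.1 Proof of Lemma 8

Write $U=U_q$, $G=G_\pi$ and $f(v)=Av+b$. "Inner" means inner at $q$. We repeatedly use that a lattice point $v\in G$ with $f(v)\in U$ belongs to $U$.

**Choice of $B_\pi$.** Call $\sigma\in[0,1]$ *special* in either of two situations:

- $A$ is not scalar and $h_\sigma\circ A$ is a multiple of $h_\sigma$;
- $A=I$, $b\ne0$ and $h_\sigma(b)=0$.

There are at most two special slopes. Consider the following finitely many classes of regions:

1. the regions equivalent to $G$;
2. for each special $\sigma$, the half-planes of slope $\sigma$;
3. for each special $\sigma$, the regions of slope greater than $\sigma$;
4. if $A\ne I$ is unipotent, the upper parabolas for which the polynomial $s-P(h_\sigma)$ is $f$-invariant, and as a separate class the lower parabolas with this property.

In item 4, $\sigma$ is the unique special slope. Invariance means $P(h+e)-P(h)=\nu h+c$ in the notation of (2). As $\nu\ne0$, this determines $P$ up to an additive constant.

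From each class that contains an inner region, pick one. Let $B_\pi$ be the largest of these regions and $\{y>K\}$. For $E\sqsupseteq B_\pi$ we then have:

$(\dagger)$ *If all members of a class are strictly larger than $E$, then none of them is inner.*

**The limit slope.** Let $E$ be as in the lemma. Since $E\sqsubset G$, the region $G$ is not inner by $(\dagger)$. The regions $E_n=f^{-n}E$ form an increasing sequence. By induction they are inner and satisfy $E_n\sqsubset G$: the region $G\cap E_{n+1}=\operatorname{Pre}_\pi(E_n)$ is inner, so it cannot be equivalent to $G$.

Let $\sigma$ be the limit of their slopes. It is at most the slope of $G$, and by continuity it is fixed by $f^{-1}$. If it exceeds the slope of $E$, then $A$ is not scalar and $\sigma$ is special. With $h=h_\sigma$ we have
$$h\circ f=\lambda h+e,\qquad s\circ f=\mu s+\nu h+c .$$
Here $\lambda\ge1$ and $\mu>0$ are the eigenvalues of $A$. They are integers if $\sigma$ is rational or if $\lambda=1$.

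For a polynomial $P$ of degree at most two, put $P_0=P$ and $P_{n+1}=P_n^\sharp$ as in (3). Then $s-P(h)$ has the same sign at $f^n(v)$ as $s-P_n(h)$ has at $v$. We record two computations.

*If $\lambda>1$*, let $h_*$ be the fixed point of $h\mapsto\lambda h+e$. In powers of $h-h_*$, the coefficients of $P_n$ evolve by
$$p_2\mapsto\frac{\lambda^2}{\mu}p_2,\qquad p_1\mapsto\frac{\lambda p_1-\nu}{\mu},\qquad p_0\mapsto\frac{p_0-c-\nu h_*}{\mu}. \tag{6}$$
If moreover $\lambda^2=\mu$, then $p_2$ is constant and the other two maps are increasing contractions. So $P_n$ converges to the unique fixed point $P_\infty$ of $\sharp$ with this $p_2$. It is rational if $P$ and $\sigma$ are. In this basis, each coefficient of $P_\infty-P$ is a positive multiple of the corresponding coefficient of $P_1-P$. These two polynomials therefore have the same sign as $h\to+\infty$, and also as $h\to-\infty$.

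*If $\lambda=\mu=1$ and $e\ne0$*, let $V$ be the polynomial with $V(0)=0$ and $V(h+e)-V(h)=\nu h+c$. Its quadratic coefficient is $\nu/(2e)$. The function $s-V(h)$ is $f$-invariant, and
$$(V-P)(h)-(V-P)(h+e)=(P_1-P)(h). \tag{7}$$

**Case 1: $E$ has slope less than $\sigma$, or is an upper parabola of slope $\sigma$.**

In the first situation, let $F=\{h_\rho>0\}$ for a rational $\rho$ strictly between the slopes of $E$ and $E_1$. In the second, let $F=E$. Then $U$ absorbs $F$, we have $E\sqsubseteq F\sqsubset f^{-1}F$, and
$$F\equiv\{h>0,\ s<P(h)\}$$
for a polynomial $P$ of degree one or two, respectively, with positive leading coefficient. If $P$ is linear, the leading coefficient of $P_n$ tends to infinity, because the slope of $f^{-n}F$ tends to $\sigma$.

For a large integer $C$ we have $P_1-P\ge\delta>0$ on $[C,\infty)$. Put
$$Z=\{v\in\mathbb Z^2\setminus U:\ s(v)\ge0,\ h(v)\ge C\}.$$
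On $Z$ we have $y<K$, and hence $s>C-K$. For large $C$, every $v\in Z$ therefore has the following properties.

- It satisfies $s\ge P(h)$, because $U$ absorbs $F$.
- It lies in $G$, because $G$ is equivalent to a half-plane of slope at least $\sigma$. So $f(v)\notin U$.
- It satisfies $s(f(v))\ge0$, by Lemma 6 applied to $\{h>0\}$ and $U$.

Thus an orbit of $f$ that starts in $Z$ stays in $Z$ as long as $h\ge C$.

If $Z=\emptyset$, then $\{h>C\}$ is inner. All half-planes of slope $\sigma$ are strictly larger than $E$, so $\sigma$ is not special by $(\dagger)$. Hence $E$ is an upper parabola of slope $\sigma$, and (a) holds. Assume from now on that $Z\ne\emptyset$.

*Case 1.1: $\lambda=1$.* We first show that $\mu=1$. If $P$ is quadratic, then $\sharp$ divides its leading coefficient by $\mu$, so $\mu=1$. If $P$ is linear, its leading coefficient evolves by $p\mapsto(p-\nu)/\mu$ and tends to infinity, so $\mu=1$ and $\nu\ne0$.

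Each step from a point of $Z$ now decreases $s-P(h)$ by at least $\delta$. No orbit can thus stay in $Z$ forever, and so $e<0$. By (7), $V-P\to\infty$ as $h\to\infty$. The polynomial $V$ is quadratic: this follows from the limit if $P$ is quadratic, and from $\nu\ne0$ otherwise. Hence $A\ne I$ is unipotent, and $\sigma$ is rational.

Every orbit from $Z$ visits a point of $Z$ with $C\le h<C+|e|$. So the invariant $s-V(h)$ is bounded below on $Z$, say by the integer $-C'$. Then $U$ absorbs the upper parabola with polynomial $V-C'$. But all upper parabolas in item 4 are strictly larger than $F$, which contradicts $(\dagger)$.

*Case 1.2: $\lambda>1$.* We may assume that $C>h_*$. Then $f(Z)\subseteq Z$, so $s\ge P_n(h)$ on $Z$ for all $n$. We examine (6).

- Suppose that $P$ is linear. Then $p_1\to\infty$ forces $\lambda\ge\mu$. If $\lambda=\mu$, then $p_0$ stays bounded. If $\lambda>\mu$, then $p_1$ grows like $(\lambda/\mu)^n$, while $p_0=O(n+\mu^{-n})$.
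- Suppose that $P$ is quadratic and $\lambda^2>\mu$. Then $p_2$ grows like $(\lambda^2/\mu)^n$, while $p_1$ and $p_0$ are $O(n+(\lambda/\mu)^n)$.

In both situations $P_n(h)\to\infty$ for every $h\ge C$, contradicting $Z\ne\emptyset$. So $P$ is quadratic and $\lambda^2\le\mu$. Since $P_1>P$ for large $h$, we have $\lambda^2=\mu$. Now $s\ge P_\infty(h)$ on $Z$, so $U$ absorbs the upper parabola with polynomial $P_\infty$. This region satisfies (b).

**Case 2: $E$ is a half-plane or a lower parabola of slope $\sigma$.**

If $E$ is a half-plane and $\lambda>1$, then $E_n\equiv\{h>\theta_n\}$, where $\theta_n$ decreases to $h_*$. So $E^*=\{h>h_*\}$ is inner, and (b) holds.

Two possibilities remain:

- $E$ is a half-plane, $\lambda=1$ and $e>0$;
- $E$ is a lower parabola with polynomial $P$, and $P-P_1\ge\delta>0$ for all sufficiently negative $h$.

In both, $\lambda^2\le\mu$, and $U$ absorbs some half-plane $H=\{h>\theta\}$. In the second, $U$ also absorbs $E$. Since $E_n\sqsubset G$ for all $n$, the slope $\tau$ of $G$ exceeds $\sigma$. So $\sigma<1$, and for small rational $\varepsilon>0$ the region $G$ contains all far points with $h\ge-\varepsilon s$.

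*Case 2.1: $\lambda^2<\mu$.* Then $A$ is not scalar and $\sigma$ is special. Fix $\mu'$ with $\lambda^2<\mu'<\mu$. For small $\varepsilon$ and large $R$, consider
$$Y=\{|h|\le\varepsilon s,\ s\ge R\}\subseteq G .$$
On $Y$ we have $s\circ f\ge\mu's$ and $|h\circ f|\le\lambda\varepsilon s+|e|\le\varepsilon\mu's$. Hence $f(Y)\subseteq Y$.

Along an orbit in $Y$, the coordinate $s$ grows at least like $(\mu')^n$, while $h=O(n\lambda^n)$. So the orbit reaches far points of $E$ if $E$ is a parabola. If $E$ is a half-plane, then $h\to\infty$, and the orbit reaches far points of $H$. Hence all lattice points of $Y$ lie in $U$. By upward closure, $U$ absorbs $\{h>-\varepsilon s\}$, which has slope $\sigma+\varepsilon$. This contradicts $(\dagger)$ for item 3.

*Case 2.2: $\lambda^2=\mu>1$.* Then $E$ is a lower parabola. For large $C$, the set
$$Y=\{h\le-C,\ s>P_\infty(h)\}$$
consists of far points of $G$ and satisfies $f(Y)\subseteq Y$. Every $v\in Y$ satisfies $s>P_n(h)$ for some $n$, and then $f^n(v)$ is a far point of $E$. So all lattice points of $Y$ lie in $U$. Far points with $h>-C$ lie in $E$. Hence $U$ absorbs the lower parabola with polynomial $P_\infty$, and this region satisfies (b).

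*Case 2.3: $\lambda=\mu=1$ and $A\ne I$.* Both diagonal entries of $A$ equal $1$, and exactly one other entry is non-zero. Since $\sigma<1$, we have $A=\left(\begin{smallmatrix}1&\nu\\0&1\end{smallmatrix}\right)$ with $\nu>0$, and $\sigma=0$.

Moreover $e>0$. For a half-plane we know this already. For a parabola with leading coefficient $p$, the coefficient $2pe-\nu$ of $h$ in $P_1-P$ must be non-negative. So $V$ has a positive quadratic coefficient.

For a large integer $C$, the $f$-invariant set $Y=\{s>V(h)+C\}$ consists of far points of $G$. Every orbit in $Y$ enters $H$, so all lattice points of $Y$ lie in $U$. By upward closure, $U$ absorbs the lower parabola with polynomial $V+C$.

All lower parabolas in item 4 are strictly larger than $E$. This is clear if $E$ is a half-plane. Otherwise (7) shows that $P-V\to\infty$ as $h\to-\infty$. This contradicts $(\dagger)$.

*Case 2.4: $A=I$.* Each step adds $e$ to $h$ and $c$ to $s$. From $E\sqsubset f^{-1}E$ we get that either $e>0$, or else $e=0$, $c>0$ and $E$ is a parabola.

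Suppose that $c\ge0$. Then neither $s$ nor $h_\tau$ decreases along an orbit. So the orbit of a far point of $G$ stays far and in $G$. It enters $H$ if $e>0$, and it enters $E$ if $e=0$. Thus $G$ is inner, a contradiction.

Suppose that $c<0$. Then $e>0$. Put $\rho=\sigma-e/c>\sigma$, so that $h_\rho=h+(\rho-\sigma)s$ is $f$-invariant. We claim that $U$ absorbs $G\cap\{h_\rho>C\}$ for large $C$.

Let $v$ be a far lattice point of this set. If $v\in H$ we are done. Otherwise let $v'$ be the first point of its orbit in $H$. Then $\theta<h(v')\le\theta+e$, so $s(v')>(C-\theta-e)/(\rho-\sigma)$. For large $C$ this gives $v'\in U\cap G$. As $G$ is convex, the orbit from $v$ to $v'$ lies in $G$. Hence $v\in U$, which proves the claim.

If $\rho>\tau$, the claim says that $G$ is inner, a contradiction. If $\rho\le\tau$, then $\rho$ is special, and $\{h_\rho>C\}$ is inner for large $C$. This contradicts $(\dagger)$ for item 2.

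In every case that is not contradictory, $E$ has the fixed slope $\sigma$ and (a) or (b) holds. ∎
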